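# Shared Regularizers Save Communication: Compression at the Gaussian Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed learning problems often contain a constraint or regularizer that is known to every node, such as an $\ell_1$ or nuclear norm. Accelerated algorithms with compression tolerate this term, but their total communication still scales as the dimension $p$ times the uncompressed iteration count. We show that the shared term reduces this cost by a polynomial factor. An Accelerated Smoothed Proximal Iteration with Compression, ASPIC, is proposed. On a domain of Gaussian width $w$, it solves $L$-smooth convex problems on $n$ nodes with $\widetilde{\mathcal O}(np+w\sqrt{npL/\epsilon})$ bits, in the same order of rounds as uncompressed accelerated gradient descent. For two nodes, we prove a lower bound against arbitrary randomized protocols. In high dimension, it matches up to logarithmic factors on every norm ball with enough symmetries. For strongly convex problems with an $s$-sparse solution, the two-node cost drops from $\widetilde{\mathcal O}(p\sqrt\kappa)$ to $\widetilde{\mathcal O}(p+\sqrt{ps\kappa})$, without assumptions on data similarity or support identification.

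**Keywords:** composite optimization, communication compression, Gaussian width, sparsity, communication complexity

## 1. Introduction

Communication limits the speed of distributed training, and compression is the usual remedy. Shorter messages, however, require more rounds. For a fixed number of nodes, the two effects cancel in the best known accelerated bounds (He et al., 2023). Those bounds do not improve when the model is known to be sparse or of low rank, because the local gradients remain dense.

We ask how many bits are needed to solve

$$\min_{x\in\mathbb R^p}\ P(x):=f(x)+r(x),\qquad f:=\frac1n\sum_{i=1}^nf_i. \tag{1}$$

The smooth convex function $f_i$ is private to node $i$. The convex function $r$, which may include a constraint, is shared. Nodes have public randomness and broadcast their messages, and the output is determined by this public information. The cost is the total number of bits sent. For two nodes, this is the randomized form of the model of Tsitsiklis and Luo (1987). To our knowledge, it has been open how this cost depends on the geometry of $r$, even for the $\ell_1$ ball.

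Our starting point is Prox-LEAD (Li et al., 2021). It compresses the difference between a message and a learned state, and it applies the shared proximal map after the inexact communication. The compression error therefore vanishes at the solution, and it reaches the iterate only through a map common to all nodes. The analysis of Prox-LEAD uses the fact that this map does not enlarge the error. We show that a smoothed version of the map removes most of it.

**Contribution.** The results can be summarized as follows.

- On a domain of radius $D$ and Gaussian width $w$, ASPIC uses $\mathcal O(\sqrt{LD^2/\epsilon})$ rounds and $\widetilde{\mathcal O}(np+w\sqrt{npL/\epsilon})$ bits (Theorem 5). Earlier accelerated bounds for (1) have $D\sqrt p$ in place of $w$.
- For a strongly convex problem whose solution has a structure of effective dimension $\delta$, restarts give $\widetilde{\mathcal O}(np+\sqrt{np\delta\kappa})$ bits (Theorem 7). This covers sparse and low-rank solutions.
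- For two nodes, the first bound is optimal up to logarithms in a high-dimensional range (Theorem 10). No linear-span assumption is made. On the unit $\ell_1$ ball, the complexity is $\widetilde\Theta(p+\sqrt{pL/\epsilon})$ for $2\le L/\epsilon\le p^{1.1}$.

Sections 1.1 and 1.2 cover earlier work and notation. Section 2 presents the algorithm, and Section 3 states the assumptions. Upper bounds are proved in Section 4 and lower bounds in Section 5.

### 1.1 Related Work

Compression against a learned state appears in DIANA (Mishchenko et al., 2019). LEAD (Liu et al., 2021) and Prox-LEAD bring it to decentralized primal-dual methods. Finite-bit schemes with linear convergence are studied by Magnússon et al. (2020), Lin et al. (2020) and Michelusi et al. (2021). ADIANA (Li et al., 2020) adds the anchored momentum of Katyusha (Allen-Zhu, 2017). Its refined analysis gives $\widetilde{\mathcal O}(np+p\sqrt{n\kappa})$ total communication (He et al., 2023). None of these bounds benefits from the structure of $r$.

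Several methods do use that structure. Grishchenko et al. (2021) obtain sparse messages once the support has been identified. Distributed Frank–Wolfe sends rank-one updates but is not accelerated (Zheng et al., 2018). For constrained least squares, Pilanci and Wainwright (2016) sketch the data to a number of rows set by a Gaussian width, and each row has $p$ entries.

The closest rate comes from derivative-free optimization. Accelerated directional search uses $\widetilde{\mathcal O}(\|x^*\|_1\sqrt{pL/\epsilon})$ directional derivatives on unconstrained smooth problems (Vorontsova et al., 2019; Dvurechensky et al., 2021). This yields a two-node protocol when $r=0$. The analysis relies on $\nabla f(x^*)=0$, which fails when a constraint or regularizer is active. SEGA (Hanzely et al., 2018) combines gradient sketches with a proximal term, but gains nothing from its geometry. Our smoothing follows the analysis of perturbed leader methods by Abernethy et al. (2014).

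On the lower-bound side, Tsitsiklis and Luo (1987) prove a bit bound of order $p\log(1/\epsilon)$. Arjevani and Shamir (2015) and He et al. (2023) obtain polynomial dependence on the conditioning for restricted classes of algorithms.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm and $P_S$ for the orthogonal projection onto a subspace $S$. Bold capitals denote tuples $\mathbf G=(g_1,\dots,g_n)$, with $\|\mathbf G\|^2=\frac1n\sum_i\|g_i\|^2$. We set $\nabla\mathbf F(x)=(\nabla f_1(x),\dots,\nabla f_n(x))$. The vectors $\zeta$ and $\xi$ are standard Gaussian in $\mathbb R^p$. The Gaussian width of a set is $w(\mathcal X)=\mathbb E\sup_{x\in\mathcal X}\langle\zeta,x\rangle$. The notation $\widetilde{\mathcal O}$ hides logarithmic factors.

## 2. The Proposed Algorithm

Let $\operatorname{dom}r\subset\mathcal X$, where $\mathcal X$ has radius at most $D$ and width at most $w$. For a target accuracy $\epsilon$ with $\kappa_\epsilon:=LD^2/\epsilon\ge2$, set

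$$m=\min\Big\{p,\Big\lceil\frac wD\sqrt{\frac pn}+\frac{p\ln\kappa_\epsilon}{\sqrt{\kappa_\epsilon}}\Big\rceil\Big\},\quad \alpha=\frac{m}{4(p+1)},\quad \Lambda=\min\Big\{\frac16,\frac{\alpha nmD^2}{384w^2}\Big\}.$$

Starting from $\tau_0=1$ and $A_0=0$, define

$$a_k=\min\{\alpha\tau_k/2,\sqrt{\Lambda\tau_k}\},\qquad \tau_{k+1}=\tau_k+a_k/2,\qquad A_{k+1}=A_k+a_k,$$

$$b_k=\tau_k-(1-\alpha)\tau_{k+1},\qquad T_k=\tau_k+b_k+a_k=(1+\alpha)\tau_{k+1}.$$

Note that $b_k=\alpha\tau_{k+1}-a_k/2\ge\alpha\tau_k/2$. Let $K$ be the first index with $\tau_K\ge9\kappa_\epsilon$, and put $\Delta_k=LD/\sqrt{\alpha K\tau_k}$.

---

**Algorithm 1** ASPIC

1. Node $i$ announces $h_i^0$ with $\|h_i^0-\nabla f_i(0)\|\le LD$. Let $\bar h=\frac1n\sum_ih_i^0$.
2. Set $v^0=0$, $\ y^0=\tilde y^0=\operatorname{prox}_{r/L}(-\bar h/L)$ and $z^0=\mathrm{SPROX}(v^0,A_0)$.
3. For $k=0,\dots,K-1$:
   - $x^k=(\tau_ky^k+b_k\tilde y^k+a_kz^k)/T_k$
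   - $(\hat g_i^k,h_i^{k+1})=\mathrm{COMM}(\nabla f_i(x^k),h_i^k,\Delta_k)$ for every node $i$
   - $v^{k+1}=v^k-a_k\hat g^k$, where $\hat g^k=\frac1n\sum_i\hat g_i^k$
   - $z^{k+1}=\mathrm{SPROX}(v^{k+1},A_{k+1})$
   - $y^{k+1}=x^k+a_k(z^{k+1}-z^k)/T_k$
   - $\tilde y^{k+1}=(1-\alpha)\tilde y^k+\alpha y^{k+1}$
4. Output $y^K$.

---

### 2.1 Gaussian Sketches as Compressed Differences

---

**Procedure** $\mathrm{COMM}(g,h,\Delta)$

1. Draw fresh public Gaussian vectors $\xi_1,\dots,\xi_m$.
2. Round each $\langle g-h,\xi_l\rangle$, independently and without bias, to an adjacent multiple $t_l$ of $\Delta$.
3. Broadcast each integer $j=t_l/\Delta$ in unary with a sign, using at most $|j|+2$ bits.
4. Return $\hat g=h+\frac1m\sum_lt_l\xi_l$ and $h^+=(1-\alpha)h+\alpha\hat g$.

---

The state update is the one used in Prox-LEAD. We choose a Gaussian compressor because its error is spread evenly over all directions.

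### 2.2 The Shared Proximal Map as a Denoiser

Let $\sigma=LD^2/w$, and define

$$Z_A(v)=\arg\max_{x\in\mathcal X}\Big\{\langle v,x\rangle-Ar(x)-\frac L2\|x\|^2\Big\},$$

$$\phi_A(v)=\mathbb E\max_{x\in\mathcal X}\Big\{\langle v+\sigma\zeta,x\rangle-Ar(x)-\frac L2\|x\|^2\Big\}.$$

The term $Ar$ is omitted when $A=0$. For $A>0$, we have $Z_A(v)=\operatorname{prox}_{Ar/L}(v/L)$. The function $\phi_A$ is convex, and its gradient $\mathbb EZ_A(v+\sigma\zeta)$ is $1/L$-Lipschitz.

The procedure $\mathrm{SPROX}(v,A)$ averages $Z_A(v+\sigma\zeta)$ over $K$ fresh public samples of $\zeta$. It needs no communication.

Smoothness alone says that noise with covariance $\varsigma^2I$ increases $\phi_A$ by at most $p\varsigma^2/(2L)$ in expectation. Lemma 2 replaces $p$ by $w^2/D^2$, which is $\mathcal O(\log p)$ on the $\ell_1$ ball.

## 3. Assumptions on Regularity

**Assumption 1 (Local functions)** *Each $f_i$ is convex and $L$-smooth on $\mathbb R^p$, with $\|\nabla f_i(0)\|\le G$. Moreover, $n\le p$.*

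The constant $G$ enters only logarithmically, through the first message.

**Assumption 2 (Shared term)** *The function $r$ is proper, closed and convex. Its domain lies in a compact convex set $\mathcal X\subset\{\|x\|\le D\}$. The number $w\in[D,D\sqrt p]$ satisfies $w\ge w(\mathcal X)$.*

The unit $\ell_1$ ball has width at most $\sqrt{2\ln(2p)}$. The unit nuclear norm ball of square matrices with $p$ entries has width at most $2p^{1/4}$. Both have $D=1$. We denote a minimizer of (1) by $x^*$ and its value by $P^*$.

## 4. Convergence Analysis

Two lemmas describe how the compression error passes through the proximal map. Two more show that the iteration pays for the remaining error. Write

$$\mathbf G^k=\nabla\mathbf F(x^k),\quad g^k=\nabla f(x^k),\quad e^k=\hat g^k-g^k,\quad V_k=\|\mathbf G^k-\mathbf H^k\|^2+\Delta_k^2.$$

The symbol $\mathbb E_k$ conditions on everything before the communication in round $k$.

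**Lemma 1 (Compression error)** *We have $\mathbb E_k\hat{\mathbf G}^k=\mathbf G^k$ and $\mathbb E_k\|\hat{\mathbf G}^k-\mathbf G^k\|^2\le V_k/(4\alpha)$. Moreover, $e^k=e_\parallel+e_\perp$, and there is a random $\varsigma\ge0$ such that*

$$\mathbb E_ke_\parallel=0,\qquad \mathbb E_k\|e_\parallel\|^2\le\frac{2V_k}{nm},\qquad \mathbb E_k\varsigma^2\le\frac{V_k}{nm}.$$

*Given a $\sigma$-algebra that determines the past, $e_\parallel$ and $\varsigma$, the vector $e_\perp$ is centered Gaussian with covariance at most $\varsigma^2I$.*

**Proof** Write $\nabla f_i(x^k)-h_i^k=\rho_i\theta_i$ with $\rho_i\ge0$ and $\|\theta_i\|=1$. Decompose the Gaussian vectors of node $i$ as $\xi_{il}=\gamma_{il}\theta_i+\xi_{il}^\perp$. Then $t_{il}$ is an unbiased rounding of $\rho_i\gamma_{il}$, with conditional variance at most $\Delta_k^2$. Hence

$$\mathbb E_k[t_{il}\gamma_{il}]=\rho_i,\qquad \operatorname{Var}_k(t_{il}\gamma_{il})\le2\rho_i^2+\Delta_k^2,\qquad \mathbb E_kt_{il}^2\le\rho_i^2+\Delta_k^2.$$

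The vector $\xi_{il}^\perp$ is independent of $(\gamma_{il},t_{il})$. Thus $t_{il}\xi_{il}$ has mean $\rho_i\theta_i$ and total variance at most $(p+1)(\rho_i^2+\Delta_k^2)$. This proves the first two claims. For the others, take

$$e_\parallel=\frac1{nm}\sum_{i,l}(t_{il}\gamma_{il}-\rho_i)\theta_i,\qquad e_\perp=\frac1{nm}\sum_{i,l}t_{il}\xi_{il}^\perp,\qquad \varsigma^2=\frac1{(nm)^2}\sum_{i,l}t_{il}^2,$$

and condition on all pairs $(\gamma_{il},t_{il})$. ∎

**Lemma 2 (Denoising)** *Let $\bar z^k=\nabla\phi_{A_k}(v^k)$. Then*

$$-a_k\,\mathbb E_k\langle e^k,\bar z^{k+1}-x^*\rangle\le\frac{6a_k^2w^2}{nmLD^2}V_k\le\frac{\alpha\tau_k}{64L}V_k.$$

**Proof** Let $\phi=\phi_{A_{k+1}}$. For an independent copy $\zeta'$, the vector $\sigma\zeta+t\zeta'$ has the law of $\sqrt{\sigma^2+t^2}\,\zeta$. Splitting the maximum in the definition of $\phi$ gives, for every $c$,

$$\mathbb E\phi(c+t\zeta')\le\phi(c)+\big(\sqrt{\sigma^2+t^2}-\sigma\big)w\le\phi(c)+\frac{t^2w^2}{2LD^2}. \tag{2}$$

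By Jensen's inequality, (2) also holds for any centered Gaussian vector with covariance at most $t^2I$.

Now take $c=v^k-a_kg^k$ and $u=-a_ke^k$, so that $\bar z^{k+1}=\nabla\phi(c+u)$. Convexity and $\mathbb E_ku=0$ give

$$\mathbb E_k\langle u,\bar z^{k+1}-x^*\rangle\le\mathbb E_k[\phi(c+2u)-\phi(c+u)]\le\mathbb E_k\phi(c+2u)-\phi(c).$$

Apply (2) conditionally to $e_\perp$, and then the $1/L$-smoothness of $\phi$ to $e_\parallel$. The right side is at most

$$\frac{2a_k^2w^2}{LD^2}\mathbb E_k\varsigma^2+\frac{2a_k^2}{L}\mathbb E_k\|e_\parallel\|^2.$$

Lemma 1 and $w\ge D$ yield the first inequality. The second follows from $a_k^2\le\Lambda\tau_k$. ∎

Next we define upper bounds on the objective. Let $\ell_x(y)=f(x)+\langle\nabla f(x),y-x\rangle$, and set

$$U^0=\ell_0(y^0)+r(y^0)+L\|y^0\|^2,\qquad U^{k+1}=\ell_{x^k}(y^{k+1})+r(y^{k+1})+L\|y^{k+1}-x^k\|^2.$$

Starting from $(\tilde U^0,\tilde{\mathbf G}^0)=(U^0,\nabla\mathbf F(0))$, let

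$$(\tilde U^{k+1},\tilde{\mathbf G}^{k+1})=(1-\alpha)(\tilde U^k,\tilde{\mathbf G}^k)+\alpha(U^{k+1},\mathbf G^k),\qquad \Phi^k=\tau_k(U^k+\tilde U^k-2P^*).$$

**Lemma 3 (One-step progress)** *We have $\Phi^0\le6LD^2$ and $\Phi^k\ge\tau_k(P(y^k)-P^*)$. Moreover,*

$$\begin{aligned}\Phi^{k+1}\le{}&\Phi^k-\frac{\alpha\tau_k}{8L}\|\mathbf G^k-\tilde{\mathbf G}^k\|^2+\frac L6\|z^{k+1}-z^k\|^2\\&+a_k\big(\langle g^k,z^{k+1}-x^*\rangle+r(z^{k+1})-r(x^*)\big).\end{aligned} \tag{3}$$

**Proof** Call a triple $(y,U,\mathbf G)$ *valid* if

$$U\ge\ell_x(y)+r(y)+\frac1{4L}\|\nabla\mathbf F(x)-\mathbf G\|^2\quad\text{for all }x.$$

Valid triples form a convex set, and taking $x=y$ shows $U\ge P(y)$. Smoothness and convexity of the $f_i$ give

$$\begin{aligned}\ell_{x'}(y)-\ell_x(y)&\ge\frac1{2L}\|\nabla\mathbf F(x')-\nabla\mathbf F(x)\|^2+\langle\nabla f(x')-\nabla f(x),y-x'\rangle\\&\ge\frac1{4L}\|\nabla\mathbf F(x')-\nabla\mathbf F(x)\|^2-L\|y-x'\|^2.\end{aligned}$$

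So $(y^0,U^0,\nabla\mathbf F(0))$ and all $(y^{k+1},U^{k+1},\mathbf G^k)$ are valid. By convexity, so are all $(\tilde y^k,\tilde U^k,\tilde{\mathbf G}^k)$. This proves the lower bound on $\Phi^k$.

The point $y^0$ minimizes $\langle\bar h,y\rangle+r(y)+\frac L2\|y\|^2$. Comparing with $x^*$ gives

$$U^0\le\ell_0(x^*)+r(x^*)+\langle\nabla f(0)-\bar h,y^0-x^*\rangle+LD^2\le P^*+3LD^2.$$

For (3), note that $T_ky^{k+1}=\tau_ky^k+b_k\tilde y^k+a_kz^{k+1}$. Convexity of $r$ and validity at $x=x^k$ give

$$\begin{aligned}T_kU^{k+1}\le{}&\tau_kU^k+b_k\tilde U^k-\frac{b_k}{4L}\|\mathbf G^k-\tilde{\mathbf G}^k\|^2\\&+a_k\big(\ell_{x^k}(z^{k+1})+r(z^{k+1})\big)+\frac{La_k^2}{T_k}\|z^{k+1}-z^k\|^2.\end{aligned}$$

Add $(1-\alpha)\tau_{k+1}\tilde U^k-2\tau_{k+1}P^*$ to both sides. Then use $\ell_{x^k}(x^*)\le f(x^*)$, $b_k\ge\alpha\tau_k/2$ and $a_k^2/T_k\le1/6$. ∎

**Lemma 4 (Tracking)** *Let $\Sigma=\sum_{k<K}\tau_k\mathbb EV_k$. Then*

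$$\Sigma\le4\sum_{k<K}\tau_k\mathbb E\|\mathbf G^k-\tilde{\mathbf G}^k\|^2+\frac{6L^2D^2}{\alpha}.$$

**Proof** Let $\nu_k=\mathbb E\|\mathbf H^k-\tilde{\mathbf G}^k\|^2$, so $\nu_0\le L^2D^2$. The two sequences use the same averaging weight, and therefore

$$\mathbf H^{k+1}-\tilde{\mathbf G}^{k+1}=(1-\alpha)(\mathbf H^k-\tilde{\mathbf G}^k)+\alpha(\hat{\mathbf G}^k-\mathbf G^k).$$

Lemma 1 gives $\nu_{k+1}\le(1-\alpha)^2\nu_k+\frac\alpha4\mathbb EV_k$. All these moments are finite because $x^k\in\mathcal X$. Since $\tau_{k+1}\le(1+\alpha/4)\tau_k$ and $\alpha\le1/4$,

$$\tau_{k+1}\nu_{k+1}\le\Big(1-\frac{3\alpha}2\Big)\tau_k\nu_k+\frac{3\alpha}8\tau_k\mathbb EV_k.$$

Summation yields $\sum_{k<K}\tau_k\nu_k\le L^2D^2/\alpha+\Sigma/4$. We also have

$$\mathbb EV_k\le2\mathbb E\|\mathbf G^k-\tilde{\mathbf G}^k\|^2+2\nu_k+\Delta_k^2,\qquad \sum_{k<K}\tau_k\Delta_k^2=\frac{L^2D^2}\alpha.$$

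Multiply the first relation by $\tau_k$, sum, and rearrange. ∎

### 4.1 The General Convex Setting

**Theorem 5 (ASPIC)** *Under Assumptions 1 and 2, Algorithm 1 satisfies $\mathbb EP(y^K)-P^*\le\epsilon$ with $K=\mathcal O(\sqrt{LD^2/\epsilon})$. The expected total number of bits is*

$$\mathcal O\Big(np\log\Big(2+\frac G{LD}\Big)+np\log\frac{LD^2}\epsilon+w\sqrt{\frac{npL}\epsilon}\Big).$$

**Proof**

**Convergence.** Let $\bar r^k=\mathbb E_\zeta\,r(Z_{A_k}(v^k+\sigma\zeta))$ for $k\ge1$. For each $\zeta$, the function maximized in $\phi_{A_k}(v^k)$ is $L$-strongly concave. Evaluate it at the next maximizer and average over $\zeta$. This gives

$$\phi_{A_{k+1}}(v^{k+1})\le\phi_{A_k}(v^k)-a_k\big(\langle\hat g^k,\bar z^{k+1}\rangle+\bar r^{k+1}\big)-\frac L2\|\bar z^{k+1}-\bar z^k\|^2.$$

We have $\phi_0(0)\le\sigma w=LD^2$ and $\phi_{A_K}(v^K)\ge\langle v^K,x^*\rangle-A_Kr(x^*)-LD^2/2$. Summing and applying Lemma 2,

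$$\sum_{k<K}\mathbb E\Big[a_k\big(\langle g^k,\bar z^{k+1}-x^*\rangle+\bar r^{k+1}-r(x^*)\big)+\frac L2\|\bar z^{k+1}-\bar z^k\|^2\Big]\le\frac32LD^2+\frac{\alpha\Sigma}{64L}. \tag{4}$$

The samples in SPROX are fresh. Given the past, $z^{k+1}$ therefore has mean $\bar z^{k+1}$, and $r(z^{k+1})$ has mean at most $\bar r^{k+1}$. Also $\mathbb E\|z^k-\bar z^k\|^2\le D^2/K$, so

$$\frac L6\mathbb E\|z^{k+1}-z^k\|^2\le\frac L2\mathbb E\|\bar z^{k+1}-\bar z^k\|^2+\frac{LD^2}K.$$

Sum (3), and insert (4) and Lemma 4:

$$\mathbb E\Phi^K\le\Big(6+\frac32+1+\frac3{16}\Big)LD^2+\frac{\alpha\Sigma}{64L}-\frac{\alpha\Sigma}{32L}.$$

Consequently,

$$\tau_K\big(\mathbb EP(y^K)-P^*\big)+\frac{\alpha\Sigma}{64L}\le9LD^2. \tag{5}$$

The accuracy follows from the choice of $K$.

**Complexity.** Each round either multiplies $\tau_k$ by $1+\alpha/4$ or increases $\sqrt{\tau_k}$ by at least $\sqrt\Lambda/5$. By the choice of $m$,

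$$K=\mathcal O\Big(\frac pm\log\kappa_\epsilon+\Big(1+\frac{w\sqrt p}{Dm\sqrt n}\Big)\sqrt{\kappa_\epsilon}\Big)=\mathcal O(\sqrt{\kappa_\epsilon}).$$

An integer $j$ costs at most $2+j^2$ bits. By (5), the expected cost of the loop is at most

$$nm\sum_{k<K}\Big(2+\frac{\mathbb EV_k}{\Delta_k^2}\Big)=nmK\Big(2+\frac{\alpha\Sigma}{L^2D^2}\Big)\le578\,nmK.$$

This gives the last two terms of the bound. For the first message, round each coordinate to a multiple of $LD/\sqrt p$ and use a prefix code of logarithmic length. By concavity of the logarithm, each node sends $\mathcal O(p\log(2+G/(LD)))$ bits. ∎

When $n=1$, COMM accesses $f$ only through $m$ directional derivatives. This extends the rate of accelerated directional search to problems with active constraints.

**Corollary 6 (Directional derivatives)** *For convex $L$-smooth $f$ and under Assumption 2, expected accuracy $\epsilon$ is reached with $\mathcal O(p\log\kappa_\epsilon+w\sqrt{pL/\epsilon})$ directional derivatives of $f$.*

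### 4.2 Strongly Convex Setting with Structured Solutions

Now $r$ may have an unbounded domain. Suppose that $x^*$ lies in a known closed set $\mathcal M\ni0$. We say that $\mathcal M$ has *effective dimension* at most $\delta\in[1,p]$ if some compact convex subset $\mathcal K\ni0$ of the unit ball satisfies

$$w(\mathcal K)^2\le\delta,\qquad x-x'\in\|x-x'\|\,\mathcal K\quad\text{for all }x,x'\in\mathcal M.$$

For $s$-sparse vectors, intersect the unit ball with the $\ell_1$ ball of radius $\sqrt{2s}$. This gives $\delta\le4s\ln(2p)$. For square matrices of rank at most $s$, the nuclear norm gives $\delta\le8s\sqrt p$.

The restart scheme below resembles that of Juditsky et al. (2023). The majority rule is due to Nemirovski and Yudin (1983).

**Theorem 7 (Structured solutions)** *Let Assumption 1 hold, and let $r$ be proper, closed and convex. Suppose that $x^*\in\mathcal M$, $\|x^*\|\le D_0$, and $P(x)-P^*\ge\frac\mu2\|x-x^*\|^2$ for all $x$. Let $\kappa=L/\mu\ge1$. For any integer $J\ge1$, a protocol with $\mathcal O(\sqrt\kappa J)$ rounds and*

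$$\mathcal O\Big(np\log\Big(2+\frac G{LD_0}\Big)+\big(np\log(2\kappa)+\sqrt{np\delta\kappa}\big)J\log(2J)\Big)$$

*bits returns a point within $2^{-J}D_0$ of $x^*$ with probability at least $0.9$.*

**Proof** A stage starts from $c\in\mathcal M$ with $\|c-x^*\|\le D$, so $x^*\in c+D\mathcal K$. Add the indicator of this set to $r$, and move the origin to $c$. Apply Theorem 5 with $w=D\sqrt\delta$ and $\epsilon=\mu D^2/1152$. By Markov's inequality, the output is within $D/12$ of $x^*$ with probability at least $3/4$.

Run $\mathcal O(\log(2J))$ independent copies in parallel. With probability at least $1-1/(20J)$, more than half are this accurate. Select an output within $D/6$ of more than half of the outputs. Such an output then exists, and it is within $D/4$ of $x^*$. A nearest point $c'\in\mathcal M$ to it is within $D/2$ of $x^*$, and starts the next stage.

The gradients at $c'$ are within $5LD/2$ of the previous initial states. Encoding the differences costs $\mathcal O(np)$ bits, so $G$ enters only once.

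All $J$ stages succeed with probability at least $0.95$. Theorem 5 bounds the expected cost of the stages up to the first failure. Stopping at twenty times that bound loses probability at most $0.05$. ∎

### 4.3 Connection with Existing Algorithms

ASPIC takes from Prox-LEAD the learned state and the placement of the shared proximal map after the compression error. Broadcasting makes the iterates common, so no dual variable for consensus is needed. The average $\tilde y^k$ serves as the Katyusha anchor. For $w=D\sqrt p$, Lemma 2 gives nothing beyond smoothness, and the usual accelerated cost is recovered.

| Method | $\ell_1$ ball | Nuclear norm ball | Strongly convex, $s$-sparse |
|---|---|---|---|
| Prox-LEAD | – | – | $p\kappa$ |
| Accelerated, quantized gradients | $p\sqrt{L/\epsilon}$ | $p\sqrt{L/\epsilon}$ | $p\sqrt\kappa$ |
| **ASPIC** | $p+\sqrt{pL/\epsilon}$ | $p+p^{3/4}\sqrt{L/\epsilon}$ | $p+\sqrt{ps\kappa}$ |

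Table 1: Total bits for two nodes, up to logarithmic factors.

## 5. Lower Bounds

The hard instance is a linear system whose solution depends on a long product of two private rotations. Throughout, $h$ is an integer larger than an absolute constant, and

$$d\ge h^{20},\qquad \eta=h^{-5},\qquad N=h^7,\qquad R=h^{13}.$$

The first lemma says that all good predictions of a random rotation are explained by one small subspace.

**Lemma 8 (Exceptional subspace)** *Let $O$ be a Haar orthogonal $d\times d$ matrix, conditioned on its restriction to a fixed subspace $S_0$ with $\dim S_0\le N$. Let $\lambda\in[\eta,1/2]$. For each of at most $2^{hd}$ indices $\pi$, fix a family of at most $e^{\lambda d/60}$ distributions of pairs $(v,F)$, where $\|v\|\le1$ and $F$ is a subspace with $\dim F\le R$.*

*There are subspaces $S_\pi$ of dimension at most $2N$, determined by $O$ and independent auxiliary randomness, with the following property. With probability at least $1-\eta$, for every $\pi$ and every distribution $\mathcal D$ in its family,*

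$$\mathbb E_{\mathcal D}\|P_FOv\|^2\le\mathbb E_{\mathcal D}\big[\lambda\|v\|^2+(1-\lambda)\|P_{S_\pi}v\|^2\big]+\eta.$$

**Proof** Call $(v,F)$ a *hit* for $S\supset S_0$ if

$$\operatorname{dist}(Ov,F+OS)^2<(1-\lambda)\operatorname{dist}(v,S)^2.$$

A pair that is not a hit satisfies $\|P_FOv\|^2\le\lambda\|v\|^2+(1-\lambda)\|P_Sv\|^2$.

Fix a pair and a subspace $S$ of dimension at most $2N$. A hit requires $v\notin S$. Given $O|_S$, the direction of $O(v-P_Sv)$ is uniform in $(OS)^\perp$, which has dimension at least $d/2$. A hit means that this direction has squared projection above $\lambda$ on a fixed subspace of dimension at most $R\le\lambda d/8$. The norm of that projection has mean at most $\sqrt\lambda/2$. By concentration on the sphere, a hit has conditional probability at most $e^{-\lambda d/20}$.

For each $\pi$, start from $S=S_0$ and perform at most $N$ steps. In each step, take a new pool of $d^2$ independent samples from every distribution in the family. If the pool contains a hit, add the vector of its first hit to $S$. Otherwise stop. Let $S_\pi$ be the final subspace.

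Condition on all $N$ pools. A fixed sequence with one pair from each pool consists entirely of hits with probability at most $e^{-N\lambda d/20}$, by successive conditioning. Since $d^2\le e^{\lambda d/60}$, there are at most $e^{N\lambda d/30}$ such sequences. The probability that any $\pi$ finds a hit in all $N$ steps is therefore at most $2^{hd}e^{-N\lambda d/60}\le\eta/2$.

Next, each pool is independent of $O$ and of the current $S$. The probability that any $\pi$ stops while one of its distributions has hit probability above $\eta$ is thus at most $2^{hd}Ne^{-\eta d^2}\le\eta/2$. Outside these two events, the claimed inequality holds. ∎

Give nodes 1 and 2 independent Haar orthogonal matrices $O_1$ and $O_2$. Put $O_{j+2}=O_j$, fix a unit vector $u_0$, and let $u_j=O_ju_{j-1}$.

Consider a deterministic protocol, padded to $hb$ bits, where $b=\lfloor d/120\rfloor$. Let $\Pi_t$ be its first $tb$ bits, with $\Pi_t$ empty for $t\le0$. Let $\mathcal F_{t,j}$ be generated by $(\Pi_t,u_0,\dots,u_{j-1})$. Define $M_{t,j}$ as the expected sum of the $R$ largest eigenvalues of

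$$C_{t,j}=\mathbb E[u_ju_j^\top\mid\mathcal F_{t,j}].$$

**Lemma 9 (Speed of information)** *For $t\le h$ and $1\le j\le6h$,*

$$M_{t,j}\le2^t(3/4)^{j-1}+8j\sqrt\eta.$$

**Proof** Given $u_0,\dots,u_{j-1}$, the two matrices are independent, and each is Haar subject to its known values. Fixing a transcript restricts the inputs to a product set. The matrices therefore remain independent given $\mathcal F_{t,j}$, for every $t$. In particular, $u_j$ is conditionally independent of $O:=O_{j+1}$.

Let $E$ and $F$ be leading $R$-dimensional eigenspaces of $C_{t,j}$ and $C_{t,j+1}$. Write $v=P_Eu_j$ and $v'=u_j-v$. Given $\mathcal F_{t,j}$, the triple $(v,v',F)$ is a function of $u_j$, so it is independent of $O$. We have

$$M_{t,j+1}=\mathbb E\|P_FOu_j\|^2\le\mathbb E\|P_FOv\|^2+3\mathbb E\|P_FOv'\|. \tag{6}$$

We apply Lemma 8 twice, conditionally on $u_0,\dots,u_{j-1}$.

(i) Take $\lambda=1/2$, and let $\pi$ range over the values of $\Pi_{t-1}$. Its family consists of the laws of $(v,F)$ given each of the at most $2^b$ extensions $\Pi_t$. With $S=S_{\Pi_{t-1}}$,

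$$\mathbb E\|P_FOv\|^2\le\tfrac12M_{t,j}+\tfrac12\mathbb E\|P_Sv\|^2+2\eta.$$

Given $\mathcal F_{t,j}$, the subspace $S$ is independent of $u_j$, and $P_EC_{t,j}P_E\preceq C_{t,j}$. Thus $\mathbb E\|P_Sv\|^2\le\mathbb E\|P_Su_j\|^2$. The subspace $S$ is also independent of $u_j$ given $\mathcal F_{t-1,j}$, and $\dim S\le R$. Hence $\mathbb E\|P_Su_j\|^2\le M_{t-1,j}$.

(ii) Take $\lambda=\eta$, and let $\pi$ range over the values of $\Pi_t$. Each family contains only the conditional law of $(v',F)$. The conditional second moment of $v'$ has operator norm at most $1/R$. Therefore

$$\mathbb E\|P_FOv'\|^2\le\eta+2N/R+2\eta\le4\eta.$$

Substituting both estimates into (6),

$$M_{t,j+1}\le\tfrac12M_{t,j}+\tfrac12M_{t-1,j}+8\sqrt\eta.$$

Always $M_{t,1}\le1$, and $M_{t,1}=R/d\le\eta$ for $t\le0$. Induction on $j$ completes the proof. ∎

**Theorem 10 (Arbitrary protocols)** *There is an absolute constant $C$ with the following property. Suppose that the projection of $\mathcal X$ onto a subspace of dimension at least $p/2$ contains the centered ball of radius $\varrho$ in that subspace. Let $r$ be the indicator of $\mathcal X$, and assume $p\ge C$ and $\varrho\sqrt{L/\epsilon}\ge C$. Every randomized two-node protocol with expected error at most $\epsilon$ uses*

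$$\Omega\Big(p\min\Big\{\varrho\sqrt{L/\epsilon},\ p^{1/20}\Big\}\Big)$$

*expected bits on some pair of convex $L$-smooth quadratics with $G\le L\varrho$.*

**Proof** Let $d=\lfloor p/4\rfloor$ and $h=\lfloor\min\{\varrho\sqrt{L/\epsilon}/600,\ d^{1/20}\}\rfloor$, and put $\beta=1-1/h$. Below, $o(1)$ refers to $h\to\infty$, uniformly in $d$ and in the protocol.

**The instance.** On $\mathbb R^{2d}$, define the convex $1$-smooth functions

$$q_1(x,y)=\tfrac14\|y-O_1x\|^2,\qquad q_2(x,y)=\tfrac14\|x-\beta O_2y-u_0\|^2.$$

Their average $q$ vanishes at $x^\circ=\sum_{i\ge0}\beta^iu_{2i}$ and $y^\circ=O_1x^\circ$. Since $\|(I-\beta O_2O_1)^{-1}\|\le h$,

$$\|x-x^\circ\|\le h\|x-\beta O_2O_1x-u_0\|\le4h\sqrt{q(x,y)}. \tag{7}$$

Let $\omega_j$ be the expected squared projection of $u_j$ onto the span of its predecessors. Given $u_0,\dots,u_j$, the matrix $O_{j+1}$ is known only on a subspace of that span. It sends the remaining component of $u_j$ to a uniform direction in dimension at least $d-j$. Thus $\omega_1=1/d$ and $\omega_{j+1}\le\omega_j+2(j+1)/d$ for $j\le d/2$. It follows that

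$$\mathbb E|\langle u_i,u_j\rangle|\le2j/\sqrt d\quad\text{for all }i<j,$$

the bound being trivial for larger $j$. Put $\bar u=\sum_{i=2h}^{3h-1}u_{2i}$. The cross terms in $\|x^\circ\|^2$, $\|\bar u\|^2$ and $\langle x^\circ,\bar u\rangle$ have expected absolute sum $\mathcal O(h^3/\sqrt d)$. Since $\beta^{3h}\to e^{-3}$, with probability $1-o(1)$,

$$\|x^\circ\|^2\le h,\qquad \|\bar u\|^2\le2h,\qquad \langle x^\circ,\bar u\rangle\ge h/25. \tag{8}$$

**Short protocols fail.** Let $(\hat x,\hat y)$ be the output of a deterministic protocol with at most $hb$ bits. Let $\theta=\hat x/\|\hat x\|$, or any fixed unit vector if $\hat x=0$. For $4h\le j\le6h$, Lemma 9 gives

$$\mathbb E\langle\theta,u_j\rangle^2\le M_{h,j}=\mathcal O(h^{-3/2}).$$

Hence $\mathbb E|\langle\theta,\bar u\rangle|=\mathcal O(h^{1/4})$.

Suppose that (8) holds and $q(\hat x,\hat y)\le1/(40000h)$. By (7), $\|\hat x-x^\circ\|\le\sqrt h/50$. Then $\|\hat x\|\le2\sqrt h$ and $\langle\hat x,\bar u\rangle\ge h/100$, so $\langle\theta,\bar u\rangle\ge\sqrt h/200$. Markov's inequality gives

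$$\Pr\big[q(\hat x,\hat y)\le1/(40000h)\big]=o(1). \tag{9}$$

Averaging over the coins extends (9) to randomized protocols.

**Embedding.** Identify $\mathbb R^{2d}$ with a subspace $W$ of the subspace in the statement. Set

$$f_i(z)=\frac{L\varrho^2}{2h}\,q_i\Big(\frac{\sqrt{2h}}\varrho P_Wz\Big).$$

These functions are $L$-smooth, and their gradients at zero have norm at most $L\varrho$. On the event (8), the minimum of $f$ over $\mathcal X$ is zero. An error of at most $4\epsilon$ then implies $q\le1/(40000h)$, by the choice of $h$.

Suppose a protocol has expected error at most $\epsilon$ and expected cost at most $hb/4$ on every instance. With probability at least $1/2$, it has error at most $4\epsilon$ and uses at most $hb$ bits. Truncating it at $hb$ bits contradicts (9). ∎

**Corollary 11 (Norm balls)** *Let $n=2$, $G\le LD$ and $C\le\varrho\sqrt{L/\epsilon}\le p^{1/20}$. The bit complexity is $\widetilde\Theta(w(\mathcal X)\sqrt{pL/\epsilon})$ in each of the following cases.*

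1. *$\mathcal X$ is the unit $\ell_1$ ball, and $\varrho=p^{-1/2}$.*
2. *$\mathcal X$ is the unit nuclear norm ball, and $\varrho=p^{-1/4}$. Here the complexity is $\Theta(p^{3/4}\sqrt{L/\epsilon})$ if also $\varrho\sqrt{L/\epsilon}\ge\ln p$.*
3. *$\mathcal X$ is a norm ball with enough symmetries, meaning that only multiples of $I$ commute with all orthogonal maps preserving it. Here $\varrho=c\,w(\mathcal X)/(\sqrt p\ln p)$ for an absolute constant $c>0$.*

**Proof** In the first two cases, $\mathcal X$ contains the Euclidean ball of radius $\varrho$. For the third, let $\mathcal X^\circ$ be the polar body. We use two classical results (see Pisier, 1989, and Tomczak-Jaegermann, 1989).

- The low $M^*$ estimate gives a subspace $W$ of dimension at least $p/2$ such that $\mathcal X^\circ\cap W$ has radius $\mathcal O(w(\mathcal X^\circ)/\sqrt p)$.
- For norm balls with enough symmetries, the $MM^*$ estimate gives $w(\mathcal X)\,w(\mathcal X^\circ)=\mathcal O(p\ln p)$.

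By polarity, $P_W\mathcal X$ contains a ball of the stated radius. A norm ball of circumradius $D$ has $w(\mathcal X)\ge D\sqrt{2/\pi}$, so we may take $w=\mathcal O(w(\mathcal X))$. Now compare Theorems 5 and 10. ∎

The additive term $p$ is also necessary.

**Proposition 12 (The additive term)** *Two nodes need $\Omega(p)$ bits on the unit $\ell_1$ ball for linear losses with $G=32\epsilon\sqrt p$. They also need $\Omega(p)$ bits in Theorem 7 for $1$-sparse solutions with $\kappa=1$ and $J=2$.*

**Proof** Deciding with error $1/3$ whether $a_1,a_2\in\{0,1\}^p$ share a one needs $\Omega(p)$ bits, even if they share at most one (Razborov, 1992).

For the first claim, take $f_i(x)=-32\epsilon\langle a_i,x\rangle$. If the vectors share a one, the output satisfies $\langle a_1+a_2,\hat x\rangle\ge3/2$ with probability at least $7/8$. Otherwise this quantity is at most $1$. The nodes distinguish the cases with $\mathcal O(1)$ more bits. Truncation at eight times the expected cost keeps the error below $1/3$.

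For the second claim, take $f_i(x)=\frac12\|x\|^2-2\langle a_i,x\rangle$, $r=\|\cdot\|_1$ and $D_0=1$. The minimizer is the indicator vector of the common ones. ∎

Together, these results give complexity $\widetilde\Theta(p+\sqrt{pL/\epsilon})$ on the unit $\ell_1$ ball for $2\le L/\epsilon\le p^{1.1}$, over the class with $G=16L\sqrt p$. They also show that the two-node sparse bound is optimal up to logarithms whenever $s\kappa\le p$.

## 6. Conclusion

A shared regularizer lowers the cost of distributed optimization. When Gaussian compression of differences is followed by a smoothed common proximal map, the Gaussian width replaces $D\sqrt p$ in the accelerated bit complexity. For two nodes, this is optimal up to logarithms on norm balls with enough symmetries, in the range of Corollary 11.

Some restriction on that range is necessary, since cutting-plane methods have logarithmic dependence on the accuracy. We have not optimized the exponent $1/20$. We also do not prove optimality of the dependence on $n$, or of the term $\sqrt{ps\kappa}$ for exactly sparse solutions when $s\kappa>p$. Finally, ASPIC makes $K$ proximal calls per round, and it remains open whether one would suffice.
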